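\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algpseudocode}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{observation}{Observation}
\newtheorem{definition}{Definition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\e}{\mathbf{e}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cE}{\mathcal{E}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\KL}{KL}
\DeclareMathOperator{\Ent}{Ent}
\DeclareMathOperator{\err}{err}
\DeclareMathOperator{\dev}{dev}
\DeclareMathOperator{\diag}{diag}

\title{Limits of Approximation for $D$-optimal Design from a Finite Pool}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The $D$-optimal design problem asks for $k$ out of $n$ vectors in $\R^m$ that maximize the $m$th root of the determinant of their information matrix. Singh and Xie approximated it by rounding a convex relaxation. They conjectured that a $(1-\epsilon)$-approximation requires $k=\Omega(m/\epsilon)$, and asked whether stronger relaxations give better guarantees. We answer both questions for designs without repetitions that use a fixed fraction $p=k/n$ of the pool. Let $\theta=m/k$. We first compute the asymptotic integrality gap of the relaxation exactly; it is $\Gamma(\theta,p)=1-\frac{1-p}{2}\theta+O(\theta^2)$. We then prove that for small $\theta$ it is NP-hard, under randomized reductions, to exceed the ratio $\Gamma(\theta,p)+C_p\theta^{3/2}$. The reduction starts from the recently proved Unique Games theorem. Finally, we show that the exponent $3/2$ is correct, by giving a semidefinite programming algorithm with ratio $\Gamma(\theta,p)+c_p\theta^{3/2}$. Thus the integrality gap can be beaten in polynomial time, and the largest possible gain is of order $(m/k)^{3/2}$.
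\end{abstract}

\section{Introduction}

In a linear model, an experiment is described by a vector $a\in\R^m$. Running it reveals $a^\top\beta$ plus Gaussian noise, where $\beta\in\R^m$ is unknown. Suppose that a pool of experiments $a_1,\dots,a_n$ spans $\R^m$ and that only $k$ of them can be run, where $m\le k<n$. A $D$-optimal design is a choice that makes the confidence ellipsoid of the least-squares estimate as small as possible in volume. It solves
\begin{equation}\label{eq:dopt}
w^*:=\max_{S}\Big\{f(S):=\Big[\det\Big(\sum_{i\in S}a_ia_i^\top\Big)\Big]^{1/m}: S\subseteq[n],\ |S|=k\Big\}.
\end{equation}
Throughout this paper each experiment may be used at most once, as in sensor selection \cite{JB}.

Singh and Xie \cite{SX} obtained the ratio $1/e$ for \eqref{eq:dopt}, and the ratio $1-\epsilon$ when $k\ge\frac{4m}{\epsilon}+\frac{12}{\epsilon^2}\log\frac1\epsilon$. Their first analysis passes through a bound $g(m,n,k)$ that depends on the size of the pool, and then removes this dependence by letting $n\to\infty$. They close by asking whether more sophisticated relaxations can improve the guarantees, and by conjecturing that $k=\Omega(m/\epsilon)$ is necessary.

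We keep the dependence on $n$. When $k/n$ is any fixed fraction and $k/m$ is a large constant, we show that the best ratio attainable in randomized polynomial time is
\begin{equation}\label{eq:main}
1-\frac m2\Big(\frac1k-\frac1n\Big)+\Theta\Big(\Big(\frac mk\Big)^{3/2}\Big),
\end{equation}
unless $\mathrm{NP}\subseteq\mathrm{BPP}$. The first-order term confirms the conjecture, with the exact constant, even if $99\%$ of the pool is to be selected. The last term is positive, and it is absent from the integrality gap of the relaxation used in \cite{SX}. It measures how much stronger relaxations, or any other efficient method, can gain.

Section~\ref{sec:model} sets up the model, discusses earlier work and lists our results. Section~\ref{sec:gap} computes the integrality gap. Section~\ref{sec:hard} proves the hardness half of \eqref{eq:main}, and Section~\ref{sec:alg} gives the matching algorithm. Section~\ref{sec:end} concludes.

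\medskip
\noindent\textit{Notations:} We write $[n]=\{1,\dots,n\}$ and $s_+=\max\{s,0\}$. The all-ones vector is $\e$, and a set $S$ is identified with its indicator vector $1_S$. The Euclidean and Frobenius norms are $\|\cdot\|$ and $\|\cdot\|_F$. For $x\in\R^n$ we let
\[
M(x)=\sum_ix_ia_ia_i^\top,\qquad L(x)=\log\det M(x),\qquad \ell_i(x)=a_i^\top M(x)^{-1}a_i,
\]
and $L^*=m\log w^*$. Note that $\sum_ix_i\ell_i(x)=m$. Logarithms are natural. We use $\Ent$ for Shannon entropy, $H(s)$ for the entropy of a Bernoulli($s$) variable, and $\KL(y\|z)$ for the relative entropy between two Bernoulli laws. We put $h(s)=(1-s)\log(1-s)$, with $h(1)=0$, and $\varphi(s)=s-1-\log s$. Integrating $\varphi'$ gives
\begin{equation}\label{eq:phi}
\varphi(s)\ge\frac{(s-1)^2}{2\max\{1,s\}}\qquad(s>0).
\end{equation}
Constants in $O(\cdot)$ and $\Theta(\cdot)$ depend only on $p=k/n$. The symbol $o(\cdot)$ refers to $m\to\infty$ with $m/k$ and $k/n$ fixed.

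\section{Model Formulation, Related Literature and Contributions}\label{sec:model}

\subsection{Model Formulation}

The relaxation of \eqref{eq:dopt} that is rounded in \cite{SX} is
\begin{equation}\label{eq:relax}
\hat w:=\max_x\big\{[\det M(x)]^{1/m}: x\in[0,1]^n,\ \e^\top x=k\big\}.
\end{equation}

\begin{definition}
Let $\theta\in(0,1]$ and $p\in(0,1)$ be rational. An instance has \emph{shape} $(\theta,p)$ if $m=\theta k$ and $k=pn$. For instances of this shape:
\begin{enumerate}
\item[(i)] $\gamma_{\rm rel}(\theta,p)$ is the limit, as $m\to\infty$, of the infimum of $w^*/\hat w$ in dimension $m$;
\item[(ii)] $\gamma_{\rm alg}(\theta,p)$ is the supremum of all $\gamma$ for which a randomized polynomial-time algorithm returns a feasible $S$ with $f(S)\ge\gamma w^*$, with probability at least $2/3$.
\end{enumerate}
\end{definition}

Both quantities will be compared with
\begin{equation}\label{eq:Gamma}
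\Gamma(\theta,p):=\exp\Big(\frac{h(p\theta)}{p\theta}-\frac{h(\theta)}{\theta}\Big)
=\exp\Big(-\sum_{j\ge1}\frac{(1-p^j)\theta^j}{j(j+1)}\Big).
\end{equation}
For example, $\Gamma(1,\frac12)=\frac12$, and $\Gamma(1,p)\to1/e$ as $p\to0$. For small $\theta$ we have $\log\Gamma=-\frac{1-p}2\theta+O(\theta^2)$. As in \cite{SX}, we suppress numerical precision when describing algorithms, and treat the solution of convex programs and the sampling of real random variables as exact.

\subsection{Related Literature}

The ratio $1/e$ for $k=m$ is due to Nikolov \cite{Nik}. For larger budgets, near-optimal designs have been obtained by regret minimization \cite{ALSW}, proportional volume sampling \cite{NST} and local search \cite{MSTX,LZ}. In particular, the ratio $1-O(m/k)$ is known without repetitions \cite{LZ}. With repetitions, Singh and Xie proved the ratio $[k!/((k-m)!\,k^m)]^{1/m}\approx1-\frac m{2k}$, which Lau, Wang and Zhou \cite{LWZ} recovered using interlacing polynomials. All these guarantees hold relative to the value of the relaxation, so they cannot exceed its integrality gap. Other convex bounds are used in branch-and-bound methods \cite{PFL}, but we know of no worst-case ratio derived from them that exceeds this gap.

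Lower bounds are scarcer. Determinant maximization is hard to approximate within some constant factor per selected vector when $k\le m$ \cite{CM,DEFM}. The gap example in \cite{NST} for ratios of elementary symmetric functions is informative for $A$-optimality but trivial for $D$-optimality. The recent hardness results of \cite{BX} concern the $A$- and $E$-criteria under partition constraints. We are not aware of an earlier hardness result that identifies the first-order term in \eqref{eq:main}.

Several of our tools have precedents. Adding an independent sample to a determinantal sample appears in \cite{DLM}, and our entropy analysis is in the spirit of \cite{AOV}. The number $\Gamma$ is the normalized geometric mean of Wachter's law \cite{Wac}, the limiting spectrum of a random subframe, although we will not need this fact. For the related discrepancy problem of Weaver, Spielman and Zhang \cite{SZ} encode constraints in the diagonal of a sum of rank-one matrices, and \cite{AS} obtains a lower bound through a union bound over all signings. Our use of long codes follows \cite{KKMO}. We separate dictators from other linear functions by resampling a few coordinates, an idea used by Khot and Moshkovitz \cite{KM}. Truncated Gaussian rounding was used by Charikar and Wirth \cite{CW} for quadratic programs, with matching hardness in \cite{KO}. There the limit on the gain comes from Gaussian tails and is logarithmic. Here it comes from a small set of variables that lie close to their bounds, and it is polynomial.

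\subsection{Contributions}

Fix any rational $p\in(0,1)$. Our results are as follows.
\begin{enumerate}
\item We show that $\gamma_{\rm rel}(\theta,p)=\Gamma(\theta,p)$ for every $\theta\in(0,1]$ (Theorem~\ref{thm:gap}).
\item For small $\theta$, we prove that $\gamma_{\rm alg}(\theta,p)\le\Gamma(\theta,p)+C_p\theta^{3/2}$ unless $\mathrm{NP}\subseteq\mathrm{BPP}$ (Theorem~\ref{thm:hard}). This is our main result.
\item For small $\theta$, we prove that $\gamma_{\rm alg}(\theta,p)\ge\Gamma(\theta,p)+c_p\theta^{3/2}$ with $c_p>0$ (Theorem~\ref{thm:alg}). Consequently, a $(1-\epsilon)$-approximation becomes possible at the budget $k=\big(\frac{1-p}{2\epsilon}-\Theta(\epsilon^{-1/2})\big)m$ (Corollary~\ref{cor:budget}).
\end{enumerate}
The second result is a reduction from Unique Games. Their NP-hardness was conjectured by Khot \cite{Khot} and proved in the recent preprint \cite{UG}. Without that preprint, the result holds conditionally on Khot's conjecture. Theorems~\ref{thm:gap} and~\ref{thm:alg} do not use it.

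\section{Integrality Gap of the Convex Relaxation}\label{sec:gap}

In this section, we develop a rounding procedure and a family of random instances. Together they determine the gap of \eqref{eq:relax}. Both are stated in more generality than this requires, because the later sections rely on them.

\subsection{Rounding Algorithm and Its Analysis}

Let $\omega=\log\frac{k+1}{k+1-m}$. We always have $\omega\le\log n$, and $\omega\le2\theta$ when $\theta\le\frac12$.

\begin{observation}\label{obs:trim}
From a set $S$ with $M(S)\succ0$ one can efficiently obtain a set $S'$ of size $k$ with $L(S')\ge L(S)-\omega(|S|-k)_+$.
\end{observation}

Indeed, if $|S|>k$, then some $i\in S$ has $\ell_i(S)\le m/(k+1)$, and deleting it multiplies the determinant by $1-\ell_i(S)$. If $|S|<k$, we add arbitrary elements.

Algorithm~\ref{alg:round} starts from a determinantal sample $T$ of size $m$. This sample can be drawn in polynomial time. It has marginals $\tau_i=x_i\ell_i(x)$, and its indicators are pairwise negatively correlated \cite{HKPV}.

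\begin{algorithm}[ht]
\caption{Rounding a Fractional Design}\label{alg:round}
\begin{algorithmic}[1]
\State Input: $x\in[0,1]^n$ with $M(x)\succ0$ and $\ell_i(x)\le1$ for all $i$
\State Draw $T\subseteq[n]$, $|T|=m$, with probability $\det M(T)\prod_{i\in T}x_i/\det M(x)$
\State Form $S_0$ by adding to $T$ each $i\notin T$ independently, with probability $z_i=(x_i-\tau_i)/(1-\tau_i)$
\State Apply Observation~\ref{obs:trim} to $S_0$ and output the resulting set $S$
\end{algorithmic}
\end{algorithm}

For $s,\ell\in[0,1]$, define
\begin{equation}\label{eq:psi}
\psi(s,\ell):=s\,h(\ell)-h(s\ell)=\sum_{j\ge2}\frac{(s-s^j)\ell^j}{j(j-1)},\qquad
\Psi(x):=\sum_i\psi(x_i,\ell_i(x)).
\end{equation}
The function $\psi$ is concave in $s$, nondecreasing in $\ell$, and zero for $s\in\{0,1\}$.

\begin{lemma}\label{lem:round}
The output of Algorithm~\ref{alg:round} satisfies
$\E L(S)\ge L(x)-\Psi(x)-\omega\big((\e^\top x-k)_++\sqrt n\big)$.
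\end{lemma}

\begin{proof}
By the Cauchy--Binet formula, $\det M(S_0)$ is the sum of $\det M(T')$ over the $m$-subsets $T'$ of $S_0$. Jensen's inequality for the conditional law of $T$ therefore gives
\[
\E L(S_0)\ge\E L(T)+\Ent(T\mid S_0)=\E L(T)+\Ent(T)+\Ent(S_0\mid T)-\Ent(S_0).
\]
From the law of $T$ we get $\E L(T)+\Ent(T)=L(x)-\sum_i\tau_i\log x_i$. Also $\Ent(S_0\mid T)=\sum_i(1-\tau_i)H(z_i)$. Since $S_0$ has marginals $x$, we have $\Ent(S_0)\le\sum_iH(x_i)$. For each $i$,
\[
(1-\tau_i)H(z_i)-H(x_i)-\tau_i\log x_i=h(\tau_i)-(x_i-\tau_i)\log(1-\ell_i(x))=-\psi(x_i,\ell_i(x)).
\]
Hence $\E L(S_0)\ge L(x)-\Psi(x)$. Conditioning on $T$ and using negative correlation,
$\operatorname{Var}|S_0|\le n/4+\operatorname{Var}\sum_{i\in T}z_i\le n/2$.
Thus $\E(|S_0|-k)_+\le(\e^\top x-k)_++\sqrt n$, and Observation~\ref{obs:trim} completes the proof.
\end{proof}

\begin{observation}\label{obs:amp}
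Let $\beta>0$. If a polynomial-time algorithm returns a feasible $S$ with $\E L(S)\ge L^*-\beta m-o(m)$ on instances of shape $(\theta,p)$, then $\gamma_{\rm alg}(\theta,p)\ge e^{-\beta}$.
\end{observation}

To see this, apply Markov's inequality to $L^*-L(S)\ge0$ and keep the best of a constant number of runs. Instances of bounded dimension have bounded $n$ and are solved by enumeration.

\subsection{Random Instances from Linear Systems}

Consider a list $\cE$ of equations $\Lambda_e(y):=\sum_{u\in U}c_{eu}y_u=1$ with nonnegative rational coefficients. Equations may be repeated, and every variable occurs in some equation. We write $\E_e$ for the average over the list.

\begin{definition}
The system is \emph{admissible} for $(\theta,p)$ if every nonzero coefficient is at least $\theta$, every row sum $\sum_uc_{eu}$ lies in $[1,2/p]$, and the average row sum is $1/p$.
\end{definition}

For such a system, the numbers $p\,\E_ec_{eu}$ form a probability distribution on $U$. We write $\E_u$ for its expectation, so that $\E_e\Lambda_e(y)=\frac1p\E_uy_u$.

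We turn the system into a design instance by giving $D$ coordinates to each equation and a group of experiments to each variable. Let
\[
m=D|\cE|,\qquad B_u=\diag(c_{eu})_{e\in\cE}\otimes I_D,\qquad n_u=\frac D\theta\sum_ec_{eu},\qquad n=\sum_un_u,\qquad k=pn,
\]
where $D$ is such that $k$ and all $n_u$ are integers. The instance will have shape $(\theta,p)$. Admissibility gives $n_u\ge\operatorname{rank}B_u\ge D$, so there is an $m\times n_u$ matrix $C_u$ with $C_uC_u^\top=B_u$. The experiments of group $u$ are the columns of $C_uO_u$, where the $O_u\in SO(n_u)$ are independent and Haar distributed. The whole group has information matrix exactly $B_u$. A part of the group has a noisy information matrix, and we will show that no choice of the part avoids the resulting loss.

\begin{lemma}[{\cite[Theorem 5.17]{Mec}}]\label{lem:conc}
Let $X$ be a function of independent Haar matrices $O_u\in SO(n_u)$, with all $n_u\ge D$. If $X$ is $K$-Lipschitz for the distance $(\sum_u\|O_u-O_u'\|_F^2)^{1/2}$, then
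$\Pr[X\ge\E X+s]\le\exp(-(D-2)s^2/(24K^2))$ for all $s>0$.
\end{lemma}

\begin{proposition}\label{prop:frame}
Let $\eta>0$, and let $D$ be sufficiently large in terms of $\theta,p,\eta$. With probability at least $0.99$, the following holds for all $S\subseteq[n]$ and all $z\in[0,1]^U$. If $y_u$ is the fraction of group $u$ that lies in $S$, then
\begin{equation}\label{eq:frame}
\frac{L(S)}m\le\E_e\log\big(\eta+\Lambda_e(z)\big)+\frac1{p\theta}\,\E_u\KL(y_u\|z_u)+\eta.
\end{equation}
\end{proposition}

\begin{proof}
Fix $S$ and let $X_S=\log\det(\eta I+M(S))\ge L(S)$. We first bound the mean of $X_S$. Haar measure is invariant under signed column permutations of determinant one, and signs do not affect $M(S)$. So $\E e^{X_S}$ depends on $S$ only through $y$.

Let $S'$ contain each experiment of group $u$ independently with probability $z_u$. Since $\det(\eta I+M(x))$ is multilinear in $x$, for every value of the $O_u$ we have
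\[
\E_{S'}e^{X_{S'}}=\det\Big(\eta I+\sum_uz_uB_u\Big)=\prod_e\big(\eta+\Lambda_e(z)\big)^D.
\]
By the standard lower bound on binomial probabilities, $S'$ has fractions exactly $y$ with probability at least $\prod_ue^{-n_u\KL(y_u\|z_u)}/(n_u+1)$. Consequently, for every $z$,
\[
\E X_S\le\log\E e^{X_S}\le m\,\E_e\log\big(\eta+\Lambda_e(z)\big)+n\,\E_u\KL(y_u\|z_u)+n\frac{\log(D+1)}D.
\]
Since $n=m/(p\theta)$, the last term is at most $\eta m/2$ for large $D$.

Next we bound the fluctuations. Write $M(S)=\sum_uC_uO_uJ_uO_u^\top C_u^\top$ with diagonal $0/1$ matrices $J_u$. The gradient of $X_S$ in $O_u$ is $2C_u^\top(\eta I+M(S))^{-1}C_uO_uJ_u$. On the convex set where all $O_u$ are contractions, its Frobenius norm is at most $2\|B_u\|_F/\eta$. As $\sum_u\|B_u\|_F^2\le4m/p^2$, Lemma~\ref{lem:conc} applies with $K^2=16m/(p\eta)^2$. It gives
\[
\Pr[X_S\ge\E X_S+\eta m/2]\le\exp\big(-(D-2)p^2\eta^4m/1536\big).
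\]
For large $D$ this is at most $0.01\cdot2^{-n}$, and a union bound over $S$ finishes the proof.
\end{proof}

We will apply \eqref{eq:frame} with the following choice of $z$, where $0<\vartheta<1$:
\begin{equation}\label{eq:z}
z_u=\frac{(1-\vartheta)y_u}{1-\vartheta y_u},\qquad\text{for which}\qquad
\KL(y_u\|z_u)=\log(1-\vartheta y_u)-y_u\log(1-\vartheta).
\end{equation}
We can now state our first result.

\begin{theorem}\label{thm:gap}
For every shape, $\gamma_{\rm rel}(\theta,p)=\Gamma(\theta,p)\le\gamma_{\rm alg}(\theta,p)$.
\end{theorem}

\begin{proof}
Let $\hat x$ solve \eqref{eq:relax}. By optimality there is $\nu$ such that $\ell_i(\hat x)\le\nu$ if $\hat x_i<1$, and $\ell_i(\hat x)\ge\nu$ if $\hat x_i>0$. Then $\nu k\le\sum_i\hat x_i\ell_i(\hat x)=m$, so $\nu\le\theta$. If $\hat x_i=1$, then $\ell_i(\hat x)\le1$ automatically. Thus Algorithm~\ref{alg:round} applies, and
\[
\Psi(\hat x)\le\sum_i\psi(\hat x_i,\theta)\le n\psi(p,\theta)=-m\log\Gamma.
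\]
Lemma~\ref{lem:round} gives $\E L(S)\ge m\log(\Gamma\hat w)-o(m)$. Hence $w^*/\hat w\ge\Gamma-o(1)$, and $\gamma_{\rm alg}\ge\Gamma$ by Observation~\ref{obs:amp}.

For the example, take the single equation $y/p=1$. Then $M(p\e)=I$, so $\hat w\ge1$. Every feasible $S$ has $y=p$. By Proposition~\ref{prop:frame} and \eqref{eq:z}, in every large dimension allowed by the shape there is an instance with
\[
\log w^*\le\log\Big(\eta+\frac{1-\vartheta}{1-p\vartheta}\Big)+\frac{\log(1-p\vartheta)}{p\theta}-\frac{\log(1-\vartheta)}\theta+\eta.
\]
Letting $\eta\to0$ and then $\vartheta\uparrow\theta$, the right-hand side tends to $\log\Gamma$.
\end{proof}

\section{Hardness of Approximation in Asymptotic Regime}\label{sec:hard}

In this section, we prove the main lower bound. Selecting a fraction $y_u$ of a group causes a loss proportional to $y_u(1-y_u)$. A Boolean solution of the system therefore loses nothing, while $y\equiv p$ loses the whole integrality gap. We construct systems for which it is hard to tell whether there is a Boolean near-solution, or every near-solution in the unit cube is close to $y\equiv p$.

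\subsection{From Linear Systems to Designs}

For $y\in[0,1]^U$, define
\[
\err(y)=\E_e(\Lambda_e(y)-1)^2,\qquad\dev(y)=\E_u(y_u-p)^2.
\]

\begin{proposition}\label{prop:transfer}
Let $\theta\le\frac12$. There is $\zeta>0$, depending only on $\theta$ and $p$, with the following property. Build the instance of an admissible system, with $D$ as in Proposition~\ref{prop:frame} for $\eta=\theta^2$.
\begin{enumerate}
\item[(i)] If some $y\in\{0,1\}^U$ violates at most a $\zeta$ fraction of the equations, then $L^*/m\ge-\theta^2$.
\item[(ii)] With probability at least $0.99$,
\[
\frac{L^*}m\le-\frac{1-p}2\theta+O(\theta^2)+\max_{y\in[0,1]^U}\Big\{\frac\theta{2p}\dev(y)-\frac p{12}\err(y)\Big\}.
\]
\end{enumerate}
\end{proposition}

\begin{proof}
(i) Take $\zeta\le\frac12$, and let $S_0$ be the union of the groups with $y_u=1$. Then $|S_0|=k\,\E_e\Lambda_e(y)\le k+2\zeta n$. The matrix $M(S_0)$ is diagonal. At most $\zeta m$ of its diagonal entries differ from $1$, and the nonzero ones are at least $\theta$.

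Let $J$ index the zero diagonal entries, and let $A=[a_1,\dots,a_n]$. All row sums are at least $1$, so $AA^\top\succeq I$. By the Cauchy--Binet formula, some set $T$ of $|J|$ columns satisfies $\det(A_{J,T})^2\ge\binom n{|J|}^{-1}\ge e^{-nH(\zeta)}$. The vectors in $S_0$ vanish on $J$. So $T$ is disjoint from $S_0$, and
\[
\det M(S_0\cup T)=\det(A_{J,T})^2\prod_{j\notin J}M(S_0)_{jj}\ge e^{-nH(\zeta)}\theta^{\zeta m}.
\]
Observation~\ref{obs:trim} gives $L^*\ge-nH(\zeta)-\zeta m\log\frac1\theta-6\theta\zeta n$. This is at least $-\theta^2m$ for small $\zeta$.

(ii) Let $|S|=k$, so that $\E_uy_u=p$. Put $Y=\E_uy_u(1-y_u)=p(1-p)-\dev(y)$. Take $z$ from \eqref{eq:z} with $\vartheta=\theta$. Then
\[
z_u=y_u-\theta y_u(1-y_u)+O(\theta^2),\qquad\KL(y_u\|z_u)=\tfrac12\theta^2y_u(1-y_u)+O(\theta^3).
\]
The number $s_e=\eta+\Lambda_e(z)$ is at most $3/p$ and equals $\Lambda_e(y)+O(\theta)$. By \eqref{eq:phi},
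\[
\E_e\log s_e\le\E_e(s_e-1)-\frac p6\E_e(s_e-1)^2\le-\frac\theta pY-\frac p{12}\err(y)+O(\theta^2).
\]
The relative entropy term of \eqref{eq:frame} is $\frac\theta{2p}Y+O(\theta^2)$. Adding the two estimates proves the claim.
\end{proof}

\subsection{Construction of Hard Linear Systems}

A \emph{unique game} is a bipartite multigraph on $V_1\cup V_2$ with a permutation $\pi_{vv'}$ of $[R]$ on each edge. A labeling $l:V_1\cup V_2\to[R]$ satisfies the edge $(v,v')$ if $l(v')=\pi_{vv'}(l(v))$. The \emph{value} of the game is the largest fraction of edges satisfied by a labeling.

\begin{lemma}[{Unique Games theorem \cite[Theorem 1.1]{UG}}]\label{lem:ug}
For every $\delta\in(0,\frac12)$ there are $R$ and a polynomial-time reduction from 3SAT to unique games over $[R]$. It maps satisfiable formulas to games of value at least $1-\delta$, and unsatisfiable formulas to games of value at most $\delta$.
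\end{lemma}

By \cite[Section 3]{KR}, we may assume that all vertices in $V_1$ have the same degree.

Write $p=b/q$ with integers $q\ge3$ and $b$, not necessarily coprime. Let $\sigma=1/N$ for an integer $N$ that is large in terms of $p$. The variables of our system are $F_{v'}(x)$, $G_{v'}(x)$ and $G'_{v'}(x)$ for $v'\in V_2$ and $x\in\{0,1\}^R$, together with one extra variable $y_0$.

To generate an equation, choose $v\in V_1$ uniformly. Then choose the following strings in $\{0,1\}^R$, independently across the $R$ coordinates.
\begin{itemize}
\item Strings $x^1,\dots,x^q$: in each coordinate, a uniformly random set of $b$ of them have a $1$. Each $x^j$ is $p$-biased.
\item Strings $s,s'$ with $s+s'=x^1$: each $1$ of $x^1$ goes to $s$ with probability $\sigma/p$, and otherwise to $s'$. Thus $s$ is $\sigma$-biased.
\item Strings $s^1,\dots,s^N$: in each coordinate, exactly one of them, chosen uniformly, has a $1$. Each $s^j$ is $\sigma$-biased.
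\end{itemize}
A \emph{query} $F\langle x\rangle$ picks a fresh uniformly random edge $(v,v')$ at $v$ and stands for the variable $F_{v'}(x\circ\pi_{vv'}^{-1})$. Queries to $G$ and $G'$ are defined in the same way. The equation is one of the following:
\begin{align}
&\textstyle\frac1b\sum_{j=1}^qF\langle x^j\rangle=1&&\text{with probability }1-2\sigma-\sigma',\tag{E1}\\
&\textstyle\frac1b\big(G\langle s\rangle+G'\langle s'\rangle+\sum_{j=2}^qF\langle x^j\rangle\big)=1&&\text{with probability }\sigma,\tag{E2}\\
&\textstyle\sigma\sum_{j=1}^NG\langle s^j\rangle+\frac{1-\sigma}b\sum_{j=1}^qF\langle x^j\rangle=1&&\text{with probability }\sigma,\tag{E3}\\
&y_0=1&&\text{with probability }\sigma'.\tag{E4}
\end{align}
If a variable is queried more than once, its coefficients are added. We set
\[
\sigma'=\sigma\,\frac{1/b+1-\sigma/p}{1/p-1}=O(\sigma),
\]
which makes the average row sum exactly $1/p$. The system is then admissible for every $\theta\le\sigma$. For fixed $p,N,R$, all probabilities have a common denominator of polynomial size. So the distribution can be written as a list of polynomial length.

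Equation (E1) forces $F$ to be nearly affine. Equation (E2) forces $G$ to have the same linear coefficients, and (E3) fixes the mean of $G$ near $\sigma$. A nonnegative function with such a small mean cannot follow a sum of many small independent terms, unless that sum has very small variance.

\begin{proposition}\label{prop:system}
There is a constant $C_1$, depending only on $p$, such that the following hold.
\begin{enumerate}
\item[(i)] If the game has value at least $1-\delta$, then some $y\in\{0,1\}^U$ violates at most an $(N+q)\delta$ fraction of the equations.
\item[(ii)] If the game has value at most $p(1-p)\sigma^4/8$, then every $y\in[0,1]^U$ satisfies
\[
\dev(y)\le C_1\big(\sigma+\err(y)/\sigma^2\big).
\]
\end{enumerate}
\end{proposition}

\begin{proof}
(i) Given an optimal labeling $l$, set $F_{v'}(x)=G_{v'}(x)=G'_{v'}(x)=x_{l(v')}$ and $y_0=1$. A query at $x$ along a satisfied edge returns $x_{l(v)}$. So an equation holds whenever all its queries use satisfied edges. It has at most $N+q$ queries, and each uses a uniformly distributed edge.

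(ii) Fix $y$ and write $\err=\err(y)$. For $v\in V_1$, let $\bar F_v(x)$ be the mean of $F\langle x\rangle$ over the random edge at $v$. Define $\bar G_v$ and $\bar G'_v$ in the same way. Below, $x$ is a $p$-biased string, and
\[
\alpha_{v,i}=\E[\bar F_v(x)\mid x_i=1]-\E[\bar F_v(x)\mid x_i=0].
\]
The degree-one part of $\bar F_v$ in the $p$-biased Fourier expansion is $\alpha_v^\top(x-p\e)$. In particular, $p(1-p)\|\alpha_v\|^2\le1$. We proceed in four steps.

\emph{Step 1: $F$ is nearly affine.} In each coordinate, two different strings $x^j$ have correlation $-1/(q-1)$. The queries are independent given $v$ and the strings. Denoting the Fourier coefficients of $\bar F_v$ by $\hat F_v(J)$, we obtain
\begin{multline*}
\E\Big(\sum_jF\langle x^j\rangle-b\Big)^2=q\,\E\big(F\langle x\rangle-\bar F_v(x)\big)^2+q^2\,\E_v\big(\hat F_v(\emptyset)-p\big)^2\\
+q\,\E_v\sum_{J\ne\emptyset}\Big(1+(q-1)\Big(\frac{-1}{q-1}\Big)^{|J|}\Big)\hat F_v(J)^2.
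\end{multline*}
The left-hand side is $O(\err)$ by (E1). The last multiplier is $0$ for $|J|=1$ and at least $3/4$ for $|J|\ge2$. Hence
\begin{equation}\label{eq:affine}
\E\big(F\langle x\rangle-p-\alpha_v^\top(x-p\e)\big)^2=O(\err).
\end{equation}
Equations (E2)--(E4) carry only $O(\sigma)$ of the mass of $\E_u$. Therefore
\begin{equation}\label{eq:dev}
\dev(y)\le\E(F\langle x\rangle-p)^2+O(\sigma)=O\big(\sigma+\err+\E_v\|\alpha_v\|^2\big).
\end{equation}

\emph{Step 2: $G$ follows $F$ and has a small mean.} Define
\[
r_v(s,s')=\bar G_v(s)+\bar G'_v(s')-p-\alpha_v^\top(s+s'-p\e),\qquad\rho_v^2=\E_{s,s'}r_v(s,s')^2,\qquad g_v=\E_s\bar G_v(s).
\]
The mean squared residuals of (E2) and (E3) are at most $\err/\sigma$. Subtracting (E1) from (E2), with shared queries, gives $\E(G\langle s\rangle+G'\langle s'\rangle-F\langle x^1\rangle)^2=O(\err/\sigma)$. Subtracting $1-\sigma$ times (E1) from (E3) gives $\E(\sigma\sum_jG\langle s^j\rangle-\sigma)^2=O(\err/\sigma)$. By \eqref{eq:affine} and Jensen's inequality,
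\begin{equation}\label{eq:G}
\E_v\rho_v^2=O(\err/\sigma),\qquad\E_v(g_v-\sigma)^2=O(\err/\sigma).
\end{equation}

\emph{Step 3: vertices with $\|\alpha_v\|_\infty\le\sigma$.} Let $\tilde s$ be a copy of $s$ that is conditionally independent of $s$ given $s'$. Then
\[
X:=\alpha_v^\top(s-\tilde s)=\bar G_v(s)-\bar G_v(\tilde s)-r_v(s,s')+r_v(\tilde s,s').
\]
Because $\bar G_v\ge0$, this gives $\E|X|\le2g_v+2\rho_v$.

The differences $s_i-\tilde s_i\in\{0,\pm1\}$ are independent and symmetric, with variance $2\sigma(1-p)/(1-p+\sigma)\ge\sigma$. Thus
\[
\E X^2\ge\sigma\|\alpha_v\|^2,\qquad\E X^4\le3(\E X^2)^2+\sigma^2\E X^2.
\]
If $\|\alpha_v\|^2\ge\sigma$, then $\E X^4\le4(\E X^2)^2$, and H\"older's inequality gives
\[
\E|X|\ge(\E X^2)^{3/2}(\E X^4)^{-1/2}\ge\tfrac12\sqrt\sigma\,\|\alpha_v\|.
\]
So, whether or not $\|\alpha_v\|^2\ge\sigma$, we have
\begin{equation}\label{eq:alpha}
\|\alpha_v\|^2\le\sigma+32(g_v^2+\rho_v^2)/\sigma.
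\end{equation}

\emph{Step 4: the other vertices are rare.} For $v'\in V_2$, define $\alpha_{v'}$ from $F_{v'}$ as above. Its entries lie in $[-1,1]$, and $\alpha_{v,i}$ is the mean of $\alpha_{v',\pi_{vv'}(i)}$ over the edges at $v$. If $|\alpha_{v,i}|>\sigma$ for some $i$, give $v$ such a label $i$. At least a $\sigma/2$ fraction of the edges at $v$ then have $|\alpha_{v',\pi_{vv'}(i)}|\ge\sigma/2$.

Each $v'$ has at most $4/(p(1-p)\sigma^2)$ indices $j$ with $|\alpha_{v',j}|\ge\sigma/2$. Give it a uniformly random one, if any exists. In expectation, this satisfies at least a $p(1-p)\sigma^3/8$ fraction of the edges at each labeled $v$. By the assumption on the value of the game, at most a $\sigma$ fraction of $V_1$ has $\|\alpha_v\|_\infty>\sigma$.

These vertices contribute $O(\sigma)$ to $\E_v\|\alpha_v\|^2$. By \eqref{eq:G} and \eqref{eq:alpha}, the others contribute $O(\sigma+\err/\sigma^2)$. Substituting into \eqref{eq:dev} completes the proof.
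\end{proof}

\subsection{The Lower Bound}

It remains to choose $\sigma$. The term $\err(y)/\sigma^2$ can be absorbed once $\sigma^2$ is a large multiple of $\theta$, and the remaining error $\theta\sigma$ produces the exponent $3/2$.

\begin{theorem}\label{thm:hard}
For every rational $p\in(0,1)$ there are $C_p,\theta_p>0$ such that, for every rational $\theta\in(0,\theta_p]$,
\[
\gamma_{\rm alg}(\theta,p)\le\Gamma(\theta,p)+C_p\theta^{3/2}\qquad\text{unless }\mathrm{NP}\subseteq\mathrm{BPP}.
\]
\end{theorem}

\begin{proof}
Let $N=\lfloor p/\sqrt{6C_1\theta}\rfloor$. For small $\theta$, the integer $N$ is large, $\theta\le\sigma=O(\sqrt\theta)$, and $\frac{\theta C_1}{2p\sigma^2}\le\frac p{12}$. Take $\zeta$ from Proposition~\ref{prop:transfer}, and let $\delta=\min\{\zeta/(N+q),\,p(1-p)\sigma^4/8\}$.

Given a formula, form the game of Lemma~\ref{lem:ug}, then its linear system, and then the random design instance. All coefficients are multiples of $1/(bN)$, so $D$ can be a constant and the instance has polynomial size. By Propositions~\ref{prop:transfer} and~\ref{prop:system}:
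\begin{itemize}
\item if the formula is satisfiable, then $\log w^*\ge-\theta^2$;
\item otherwise, with probability at least $0.99$,
\[
\log w^*\le-\frac{1-p}2\theta+\frac{C_1\theta\sigma}{2p}+O(\theta^2)=\log\Gamma(\theta,p)+O(\theta^{3/2}).
\]
\end{itemize}
The entries of the vectors are bounded, and both thresholds for the determinant are $e^{-O(m)}$. So it suffices to generate the vectors to polynomially many bits. For a large enough $C_p$, an algorithm with ratio above $\Gamma+C_p\theta^{3/2}$ separates the two cases, and hence decides 3SAT with bounded error.
\end{proof}

\section{Approximation Algorithm beyond the Integrality Gap}\label{sec:alg}

In this section, we show that the term $\theta^{3/2}$ in Theorem~\ref{thm:hard} is necessary. By \eqref{eq:psi}, rounding $x$ costs about $\frac{\theta^2}2\sum_ix_i(1-x_i)$. We can reduce this cost by moving $x$ in a random direction that hardly changes $M(x)$. If an integral design is almost as good as the fractional one, then such directions exist, and a semidefinite program finds them. Otherwise plain rounding is already good enough in comparison with $w^*$.

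We use the parameters
\[
p_0=\min\{p,1-p\},\qquad\sigma=\sqrt\theta,\qquad\mu=\frac{p_0^2}{32}\theta^{3/2},\qquad\kappa=\frac{p_0}{32},\qquad\Delta=\epsilon_0\theta^{3/2}m.
\]
The constant $\epsilon_0\in(0,1)$ will be chosen at the end, and implied constants do not depend on it. We assume that $\theta$ is small in terms of $p$ and $\epsilon_0$. In particular, $\sigma<p_0/2$ and $\theta^2m\le\Delta$.

\subsection{A Regularized Relaxation}

We first add to \eqref{eq:relax} a small reward for staying away from the bounds. Let $x^\circ$ solve
\begin{equation}\label{eq:reg}
\max_x\Big\{L(x)+\mu\sum_i\min\{x_i,1-x_i,\sigma\}:x\in[0,1]^n,\ \e^\top x=k\Big\}.
\end{equation}
An invertible linear map of the vectors does not affect ratios. So we may assume that $M(x^\circ)=I$, and we write $\ell_i=\ell_i(x^\circ)=\|a_i\|^2$. The optimality conditions give a multiplier $\nu$ such that:
\begin{enumerate}
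\item[(K1)] if $\ell_i<\nu$ then $x^\circ_i\le\sigma$, and if $\ell_i<\nu-\mu$ then $x^\circ_i=0$;
\item[(K2)] if $\ell_i>\nu$ then $x^\circ_i\ge1-\sigma$, and if $\ell_i>\nu+\mu$ then $x^\circ_i=1$;
\item[(K3)] if $x^\circ_i\notin[\sigma,1-\sigma]$ then $|\ell_i-\nu|\ge\mu$.
\end{enumerate}
From (K1) and (K2) we get
\begin{equation}\label{eq:kkt}
(\ell_i-\nu)(s-x^\circ_i)\le\mu\sigma\qquad\text{for all }i\in[n],\ s\in[0,1].
\end{equation}
Summing this with $s=0$ gives $\nu k-m\le\mu\sigma n$. Hence $\nu\le\theta+O(\theta^2)$ and $\nu+\mu\le\frac43\theta$. Define
\[
\cA=\{i:\sigma\le x^\circ_i\le1-\sigma\},\qquad\cB=\{i:\ell_i>2\theta\},\qquad\cC=\{i:|x^\circ_i-p|\le p_0/2\}\subseteq\cA.
\]
Then $|\ell_i-\nu|\le\mu$ on $\cA$, $x^\circ_i=1$ on $\cB$, and $\ell_i=\nu$ on $\cC$. With $V=\|x^\circ-p\e\|^2$, we have $n-|\cC|\le4V/p_0^2$.

We measure the distance from $x^\circ$ by two nonnegative convex functions,
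\[
P(x)=\tr M(x)-m-L(x)=\tr\varphi(M(x)),\qquad Q(x)=\sum_i|\ell_i-\nu|\,|x_i-x^\circ_i|.
\]
Since $\tr M(x)-m=\sum_i\ell_i(x_i-x_i^\circ)$, we have
\begin{equation}\label{eq:identity}
L(x)=\nu(\e^\top x-k)+\sum_i(\ell_i-\nu)(x_i-x^\circ_i)-P(x).
\end{equation}
Let $S^*$ be an optimal design. By \eqref{eq:kkt}, at $x=1_{S^*}$ the sum in \eqref{eq:identity} is at most $2\mu\sigma(n-|\cC|)-Q(S^*)$. Therefore
\begin{equation}\label{eq:optbound}
L^*\le\tfrac14\theta^2V-P(S^*)-Q(S^*).
\end{equation}
The next lemma bounds the cost of rounding a point near $x^\circ$.

\begin{lemma}\label{lem:cost}
Suppose that $x^\circ/4\le x\le\e$ and that $x_i=1$ on $\cB$. Then Algorithm~\ref{alg:round} applies to $x$, and
\[
\Psi(x)\le\frac{\theta^2}2\sum_ix_i(1-x_i)+O\big(P(x)+\theta Q(x)+\theta^2m\big).
\]
\end{lemma}
\begin{proof}See Appendix~\ref{app:cost}.\end{proof}

We call the instance \emph{tight} if $\frac14\theta^2V+P(S^*)+Q(S^*)\le\Delta$. For a tight instance,
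\begin{equation}\label{eq:tight}
L^*\le\Delta,\qquad n-|\cC|=O(\Delta/\theta^2)=O(\sqrt\theta\,n),\qquad|\cC|\ge n/2.
\end{equation}

\subsection{Semidefinite Program and Its Rounding}

The program has a vector variable $y$, which stands for a design. It also has a matrix variable $Z$, indexed by $\cA$, which stands for the second moments of the difference between that design and $x^\circ$. Let
\[
W_{ij}=(a_i^\top a_j)^2,\qquad\delta_i(y)=y_i(1-x^\circ_i)+(1-y_i)x^\circ_i.
\]
The function $\delta_i$ is affine, and it equals $|y_i-x_i^\circ|$ when $y_i\in\{0,1\}$. Consider the convex program
\begin{equation}\label{eq:sdp}
\begin{aligned}
\Omega:=\min_{y\in[0,1]^n,\ Z\succeq0}\quad&\sum_{i,j\in\cA}W_{ij}Z_{ij}+\sum_{i\in\cA}\Big(\sum_{j\in\cA}W_{ij}|Z_{ij}|-6\theta\,\delta_i(y)\Big)_+\\
\text{s.t.}\quad&y_i=1\ \ (i\in\cB),\qquad k\le\e^\top y\le k+2\Delta/\theta,\qquad P(y)+Q(y)\le4\Delta,\\
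&Z_{ii}\le\delta_i(y)\ \ (i\in\cA),\qquad Z_{ii}\ge p_0^2/4\ \ (i\in\cC),\qquad\e^\top Z\e\le(\Delta/\mu)^2.
\end{aligned}
\end{equation}
The first term of the objective equals $\E\|M(g)\|_F^2$ for $g\sim\mathcal N(0,Z)$. The second term controls the error made when $g$ is truncated to fit in the unit cube.

\begin{lemma}\label{lem:sdp}
If the instance is tight, then \eqref{eq:sdp} is feasible and $\Omega=O(\Delta/\sigma)$.
\end{lemma}
\begin{proof}See Appendix~\ref{app:sdp}.\end{proof}

\begin{algorithm}[ht]
\caption{Rounding after a Semidefinite Perturbation}\label{alg:sdp}
\begin{algorithmic}[1]
\State Solve \eqref{eq:reg}, and apply Algorithm~\ref{alg:round} to $x^\circ$ to obtain $S_1$
\State If $|\cC|<n/2$ or \eqref{eq:sdp} is infeasible, output $S_1$ and stop
\State Let $(y,Z)$ solve \eqref{eq:sdp}, and draw $g\sim\mathcal N(0,Z)$
\State For $i\in\cA$, let $\tilde g_i$ be the point of $[-\kappa\delta_i(y),\kappa\delta_i(y)]$ nearest to $\sqrt\sigma\,g_i$; let $\tilde g_i=0$ for $i\notin\cA$
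\State Let $d=\tilde g-\frac{\e^\top\tilde g}{|\cC|}1_{\cC}$, $\bar x=\frac12(x^\circ+y)$ and $x=\bar x+d$
\State Apply Algorithm~\ref{alg:round} to $x$ to obtain $S_2$, and output the better of $S_1$ and $S_2$
\end{algorithmic}
\end{algorithm}

\begin{lemma}\label{lem:gauss}
The point $x$ in Algorithm~\ref{alg:sdp} always satisfies the hypotheses of Lemma~\ref{lem:cost}. Moreover, $\e^\top d=0$ and $\E d=0$. If the instance is tight, then
\[
\E\|M(d)\|_F^2=O(\Delta),\qquad\theta^2\,\E\|d\|^2\ge\frac{p_0^2}{24}\theta^{3/2}m-O(\Delta).
\]
\end{lemma}
\begin{proof}See Appendix~\ref{app:gauss}.\end{proof}

\subsection{Analysis of Algorithm~\ref{alg:sdp}}

We now combine the three lemmas.

\begin{theorem}\label{thm:alg}
For every rational $p\in(0,1)$ there are $c_p,\theta_p>0$ such that, for every rational $\theta\in(0,\theta_p]$,
\[
\gamma_{\rm alg}(\theta,p)\ge\Gamma(\theta,p)+c_p\theta^{3/2}.
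\]
\end{theorem}

\begin{proof}
Let $L_0=\frac{1-p}2\theta m=\frac{\theta^2}2np(1-p)$.

Suppose first that the instance is not tight. We have $L(x^\circ)=P(x^\circ)=Q(x^\circ)=0$ and $\sum_ix^\circ_i(1-x^\circ_i)=np(1-p)-V$. Lemmas~\ref{lem:round} and~\ref{lem:cost}, followed by \eqref{eq:optbound}, give
\[
\E L(S_1)\ge-L_0+\tfrac12\theta^2V-O(\theta^2m)-o(m)\ge L^*-L_0+\Delta-O(\theta^2m)-o(m).
\]

Now suppose that the instance is tight. On the segment from $\bar x$ to $x$ we have $M\succeq I/4$. So the second derivative of $P$ in direction $d$, which is $\tr\big((M^{-1}M(d))^2\big)$, is at most $16\|M(d)\|_F^2$. Since $\E d=0$ and $P(\bar x)\le P(y)/2$, Lemma~\ref{lem:gauss} gives
\[
\E P(x)\le P(\bar x)+8\,\E\|M(d)\|_F^2=O(\Delta).
\]
We have $k\le\e^\top x\le k+\Delta/\theta$. Also $\nu\ge0$, because $\cC$ is nonempty. Taking expectations in \eqref{eq:identity},
\[
\E L(x)\ge-Q(\bar x)-\E P(x)\ge-O(\Delta).
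\]
Next, $\theta Q(x)\le\theta Q(\bar x)+\theta\mu(n-|\cC|)=O(\Delta)$ by \eqref{eq:tight}. As $s(1-s)$ is concave and $1$-Lipschitz on $[0,1]$,
\[
\E\sum_ix_i(1-x_i)=\sum_i\bar x_i(1-\bar x_i)-\E\|d\|^2\le np(1-p)+\Delta/\theta-\E\|d\|^2.
\]
We insert these bounds into Lemmas~\ref{lem:round} and~\ref{lem:cost}, and use $\omega\le2\theta$, $L^*\le\Delta$ and Lemma~\ref{lem:gauss}. This gives
\[
\E L(S_2)\ge L^*-L_0+\frac{p_0^2}{48}\theta^{3/2}m-O(\Delta)-o(m).
\]

Choose $\epsilon_0$ so small that $\frac{p_0^2}{48}\theta^{3/2}m-O(\Delta)\ge\Delta$, and then choose $\theta_p$ small. In both cases, the output satisfies $\E L(S)\ge L^*-L_0+\Delta/2-o(m)$. By \eqref{eq:Gamma}, we have $-L_0\ge m\log\Gamma$ and $\Gamma\ge1/e$. Observation~\ref{obs:amp} now gives
\[
\gamma_{\rm alg}\ge\Gamma\exp(\epsilon_0\theta^{3/2}/2)\ge\Gamma+\frac{\epsilon_0}{2e}\theta^{3/2}.\qedhere
\]
\end{proof}

We can also express the two theorems in terms of the budget.

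\begin{corollary}\label{cor:budget}
For every rational $p\in(0,1)$ there are $c,C>0$ such that the following hold for all sufficiently small $\epsilon>0$ and every fixed ratio $k/m$, with $k=pn$.
\begin{enumerate}
\item[(i)] If $k/m\ge\frac{1-p}{2\epsilon}-\frac c{\sqrt\epsilon}$, then there is a randomized polynomial-time $(1-\epsilon)$-approximation.
\item[(ii)] If $C\le k/m\le\frac{1-p}{2\epsilon}-\frac C{\sqrt\epsilon}$, then there is none, unless $\mathrm{NP}\subseteq\mathrm{BPP}$.
\end{enumerate}
\end{corollary}

\begin{proof}
For small $\theta$, Theorems~\ref{thm:hard} and~\ref{thm:alg} bound $1-\gamma_{\rm alg}$ below and above by functions of the form $\frac{1-p}2\theta-K\theta^{3/2}$ with $K>0$. Each such function is increasing near $0$, and it equals $\epsilon$ at $1/\theta=\frac{1-p}{2\epsilon}-\Theta(\epsilon^{-1/2})$.
\end{proof}

\section{Closing Remarks and Conclusion}\label{sec:end}

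\noindent\textbf{Closing Remarks:} Our results concern designs without repetitions, with $k/n$ and $k/m$ fixed. They make no claim when $k/m$ grows with $m$, and we have not tracked how $c_p$ and $C_p$ depend on $p$. Theorem~\ref{thm:gap} covers all budgets, whereas Theorems~\ref{thm:hard} and~\ref{thm:alg} need $k/m$ to be large. For instance, when $k=m$ and $n=2m$ the asymptotic integrality gap is $\frac12$, but we do not know the best approximation ratio. It would also be interesting to know whether $(\gamma_{\rm alg}-\Gamma)/\theta^{3/2}$ has a limit as $\theta\to0$.

\medskip
\noindent\textbf{Conclusion:} When a fixed fraction of the pool is selected, the unavoidable loss of efficient algorithms for $D$-optimal design is $\frac m2(\frac1k-\frac1n)$ to first order. In this setting, the budget $k=\Omega(m/\epsilon)$ conjectured in \cite{SX} is therefore necessary. The usual convex relaxation attains the first-order term, but it is not optimal. A semidefinite program improves on its integrality gap by $\Theta((m/k)^{3/2})$, and no polynomial-time algorithm gains a larger order unless $\mathrm{NP}\subseteq\mathrm{BPP}$.

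\appendix
\section{Proofs}

\subsection{Proof of Lemma~\ref{lem:cost}}\label{app:cost}

Let $M=M(x)\succeq I/4$. For $i\in\cB$ we have $x_i=1$, so $\ell_i(x)\le1$ and the $i$th term of $\Psi(x)$ vanishes. For $i\notin\cB$ we have $\ell_i(x)\le4\ell_i\le8\theta\le1$. Hence Algorithm~\ref{alg:round} applies. Since $\theta^3n=O(\theta^2m)$, the series \eqref{eq:psi} gives
\[
\Psi(x)\le\frac12\sum_{i\notin\cB}x_i(1-x_i)\ell_i(x)^2+O(\theta^2m).
\]

We first replace $\ell_i(x)$ by $\ell_i$. For $i\notin\cB$, the Cauchy--Schwarz inequality gives $(\ell_i(x)-\ell_i)^2\le2\theta\,a_i^\top(M^{-1}-I)^2a_i$. The eigenvalues $\lambda_j$ of $M$ are at least $\frac14$, so by \eqref{eq:phi},
\[
\sum_{i\notin\cB}x_i(\ell_i(x)-\ell_i)^2\le2\theta\sum_j\frac{(\lambda_j-1)^2}{\lambda_j}\le16\theta P(x).
\]
Since $\ell_i(x)^2\le(1+\theta)\ell_i^2+(1+\frac1\theta)(\ell_i(x)-\ell_i)^2$, the replacement costs $O(\theta^2m+P(x))$.

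We then replace $\ell_i$ by $\theta$. For $i\notin\cB$, the bound $\nu\le\theta+O(\theta^2)$ gives
\[
\ell_i^2\le\theta^2+3\theta(\ell_i-\theta)_+\le\theta^2+3\theta(\ell_i-\nu)_++O(\theta^3).
\]
By \eqref{eq:kkt} with $s=1$, we have $\sum_i(\ell_i-\nu)_+(1-x_i)\le\mu\sigma n+Q(x)$. As $\mu\sigma=O(\theta^2)$, this replacement costs $O(\theta^2m+\theta Q(x))$.\qed

\subsection{Proof of Lemma~\ref{lem:sdp}}\label{app:sdp}

Let $z^*=1_{S^*}-x^\circ$. Let $z$ agree with $z^*$ on $\cA$ and vanish elsewhere. We take $y=1_{S^*\cup\cB}$ and $Z=(z_iz_j)_{i,j\in\cA}$.

\emph{Feasibility.} Each $i\in\cB\setminus S^*$ contributes $\ell_i-\nu\ge\ell_i/3\ge2\theta/3$ to $Q(S^*)$. Thus $|\cB\setminus S^*|\le2\Delta/\theta$. Adding these elements to $S^*$ raises the trace by at most $3Q(S^*)$, and it neither lowers $L$ nor raises $Q$. So $P(y)+Q(y)\le4\Delta$.

The sets $\cA$ and $\cB$ are disjoint, so $\delta_i(y)=|z_i|\ge z_i^2$ on $\cA$. On $\cC$ we have $|z_i|\ge p_0/2$. Finally, $\e^\top z^*=0$ and (K3) give $|\e^\top z|\le\sum_{i\notin\cA}|z^*_i|\le\Delta/\mu$.

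\emph{The first term of the objective.} Let $E_\pm=\sum_{i\notin\cA}(\pm z^*_i)_+a_ia_i^\top$. Since $\ell_i\le|\ell_i-\nu|+2\theta$,
\[
\tr E_++\tr E_-\le\Delta+2\theta\Delta/\mu=O(\Delta/\sigma).
\]
Put $M'=M(S^*)-E_+$. Then $M'=M(y')$, where $y'$ equals $1_{S^*}$ on $\cA$ and $\min\{1_{S^*},x^\circ\}$ elsewhere. Because $y'\le x^\circ/\sigma$, we have $0\preceq M'\preceq I/\sigma$.

Let $\lambda'_j\le\lambda_j$ be the ordered eigenvalues of $M'$ and $M(S^*)$. We use \eqref{eq:phi} in two cases.
\begin{itemize}
\item If $\lambda'_j\ge1$, then $(\lambda'_j-1)^2\le\frac2\sigma\varphi(\lambda'_j)\le\frac2\sigma\varphi(\lambda_j)$.
\item If $\lambda'_j<1$, then $1-\lambda'_j\le(1-\lambda_j)_++\min\{1,\lambda_j-\lambda'_j\}$. Hence $(\lambda'_j-1)^2\le4\varphi(\lambda_j)+2(\lambda_j-\lambda'_j)$.
\end{itemize}
Summing over $j$ gives
\[
\|M'-I\|_F^2\le\tfrac2\sigma P(S^*)+2\tr E_+=O(\Delta/\sigma).
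\]
Since $0\preceq E_-\preceq M(x^\circ)=I$, we also have $\|E_-\|_F^2\le\tr E_-$. The first term is therefore
\[
\|M(z)\|_F^2=\|M'-I+E_-\|_F^2=O(\Delta/\sigma).
\]

\emph{The second term.} Let $G=\sum_i|z_i|a_ia_i^\top$. Since $|z_i|\le y'_i+x^\circ_i$, we have $G\preceq M'+I$. For $i\in\cA$ we have $\|a_i\|^2\le2\theta$, so
\[
\sum_jW_{ij}|Z_{ij}|-6\theta\delta_i(y)=|z_i|\big(a_i^\top Ga_i-6\theta\big)\le|z_i|\,a_i^\top(G-3I)_+a_i,
\]
where $(\cdot)_+$ is applied to the eigenvalues. Summing over $i$ and using the monotonicity of eigenvalues, the second term is at most
\[
\tr\big(G(G-3I)_+\big)\le\sum_j(\lambda'_j+1)(\lambda'_j-2)_+\le2\|M'-I\|_F^2.
\]
This is $O(\Delta/\sigma)$ as well.\qed

\subsection{Proof of Lemma~\ref{lem:gauss}}\label{app:gauss}

Write $\delta_i=\delta_i(y)\in[0,1]$ and $\rho=\e^\top\tilde g/|\cC|$. From the definitions, $\delta_i\le2\min\{\bar x_i,1-\bar x_i\}$ for all $i$, and $\delta_i\ge p_0/2$ on $\cC$. Since $|\cC|\ge n/2$, we have $|\rho|\le2\kappa$, which is at most $\delta_i/8$ on $\cC$. Hence $|d_i|\le\delta_i/4$ for all $i$, and $x^\circ/4\le\bar x/2\le x\le\e$. On $\cB$ we have $\bar x_i=1$ and $d_i=0$. By construction $\e^\top d=0$, and $\E d=0$ because $d$ is an odd function of $g$.

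Now suppose that the instance is tight, so that $\sigma\Omega=O(\Delta)$ by Lemma~\ref{lem:sdp}. Extend $g$ by zero outside $\cA$, and let $r=\sqrt\sigma\,g-\tilde g$ be the truncation error. A standard normal variable $\xi$ satisfies $\E(|\xi|-s)_+^2\le e^{-s^2/2}$ for $s\ge0$. As $Z_{ii}\le\delta_i$, it follows that for $i\in\cA$,
\[
\E r_i^2\le t_i^2Z_{ii},\qquad\text{where }t_i^2:=\sigma\exp\Big(-\frac{\kappa^2\delta_i}{2\sigma}\Big)\le\sigma.
\]
We have $t_i^2\delta_i\le2\sigma^2/\kappa^2=O(\theta)$ for all $i\in\cA$. On $\cC$, the bound $\delta_i\ge p_0/2$ gives $t_i^2=O(\theta^2)$. By \eqref{eq:tight} and $\theta^2m\le\Delta$,
\begin{equation}\label{eq:res}
\E\|r\|^2\le\sum_{i\in\cA}t_i^2\delta_i=O\big(\theta(n-|\cC|)+\theta^2n\big)=O(\Delta/\theta).
\end{equation}

Each $r_i$ is a mean-zero function of $g_i$. Expanding in Hermite polynomials shows that the correlation of $r_i$ and $r_j$ is at most that of $g_i$ and $g_j$ in absolute value. Thus $|\E r_ir_j|\le t_it_j|Z_{ij}|$. Using $W_{ij}\ge0$ and $2t_it_j\le t_i^2+t_j^2$,
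\[
\E\|M(r)\|_F^2=\sum_{i,j\in\cA}W_{ij}\E r_ir_j\le\sum_{i\in\cA}t_i^2\sum_{j\in\cA}W_{ij}|Z_{ij}|\le6\theta\sum_{i\in\cA}t_i^2\delta_i+\sigma\Omega=O(\Delta).
\]
Also $\E\|M(\sqrt\sigma\,g)\|_F^2\le\sigma\Omega=O(\Delta)$. For the shift $\rho$, we use $\Delta/\mu=O(\epsilon_0m)$ and \eqref{eq:res} to get
\[
\E(\e^\top\tilde g)^2\le2\sigma(\Delta/\mu)^2+2n\,\E\|r\|^2=O(n\Delta/\theta),\qquad\text{so}\qquad\E\rho^2=O(\Delta/m).
\]
Since $M(\cC)\preceq(2/p_0)I$, we have $\E\|\rho M(\cC)\|_F^2=O(\Delta)$. As $d=\sqrt\sigma\,g-r-\rho1_{\cC}$, these three estimates give $\E\|M(d)\|_F^2=O(\Delta)$.

Finally, on $\cC$ we have $\sigma g_i^2\le3(d_i^2+r_i^2+\rho^2)$ and $Z_{ii}\ge p_0^2/4$. Hence
\[
\E\|d\|^2\ge\frac{\sigma p_0^2}{12}|\cC|-\E\|r\|^2-n\,\E\rho^2\ge\frac{\sigma p_0^2}{24}n-O(\Delta/\theta).
\]
Multiplying by $\theta^2$ and using $\theta n\ge m$ proves the last claim.\qed

\end{document}
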